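\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CP}{\ensuremath{\mathrm{C}_{=}\mathrm{P}}}
\newcommand{\Pos}{\mathcal{P}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tree}{tree}

\begin{document}

\title{Ranking edges by Banzhaf or Shapley-Shubik power\\ in spanning connectivity games is PP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spanning connectivity game (SCG), the players are the edges of a graph, and a coalition wins if it connects all the vertices. Aziz, Lachish, Paterson and Savani proved that computing Banzhaf values and Shapley-Shubik indices in SCGs is \#P-complete, and left the normalized Banzhaf index open. We show that even the order of the edges is intractable. For the Banzhaf and Shapley-Shubik indices, it is PP-complete to decide whether one edge is more powerful than another, or whether a given edge is a most powerful one, and it is \CP-complete to decide whether two edges are tied. The reductions are many-one, and the graphs are simple, 2-connected, planar, bipartite and of maximum degree three. In particular, computing the normalized Banzhaf index is \#P-hard. A single reduction gives the hardness of these decision problems for every index that weights swings by a positive function of their size. We deduce dichotomies for semivalues and for minor-closed graph classes. The main tool is an exact simulation of shallow arithmetic formulas by series and parallel compositions of unweighted networks.
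\end{abstract}

\section{Introduction}

This paper asks how hard it is to tell which of two links matters more for the connectivity of a network. An operator who can afford to reinforce one cable needs to know which cable is the most important, and has little use for an exact numerical measure of its importance. The same is true of anyone who must schedule inspections in order of priority. A proof that the numbers are hard to compute does not settle such questions, because their order might be much easier to find.

We work with the \emph{spanning connectivity game (SCG)} of Aziz, Lachish, Paterson and Savani~\cite{ALPS}. Its players are the edges of a connected graph, and its winning coalitions are the edge sets that contain a spanning tree. Their main result is that computing Banzhaf values is \#P-complete on simple planar bipartite graphs, and that computing Shapley-Shubik indices is \#P-complete on simple graphs. They left open the complexity of the Banzhaf index, which is the Banzhaf value divided by the sum of all Banzhaf values.

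Our main result, Theorem~\ref{thm:main}, transforms the comparison of any two \#P quantities into the comparison of two edges $a$ and $b$ of one graph. If the first quantity is larger, then $a$ has at least as many swings as $b$ of every size, and more of some size. If it is smaller, the reverse holds. If the quantities are equal, the two edges have equally many swings of every size. The graph is simple, 2-connected, planar, bipartite and of maximum degree three. Hence, on these graphs, comparing two edges is PP-hard and detecting a tie is \CP-hard for every index that weights swings by a positive function of their size. Normalization does not affect comparisons, so the Banzhaf index is \#P-hard to compute. Both hardness results of~\cite{ALPS} for SCGs follow as well, on a smaller class of graphs.

The difficulty is that the usual hardness proofs for connectivity rely on interpolation. They combine the answers for many graphs, with coefficients of both signs, whereas we are allowed one comparison in one unweighted graph. We overcome this by making the graph carry out the interpolation itself.

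Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:hard} contains the reduction. Section~\ref{sec:easy} shows that the restrictions on the graphs are best possible in two respects. Section~\ref{sec:other} classifies the semivalues. Section~\ref{sec:conc} collects the results and some open questions.

\section{Related work}\label{sec:related}

Faliszewski and Hemaspaandra~\cite{FH} proved that comparing the power of a player in two weighted voting games is PP-complete, for both the Banzhaf and the Shapley-Shubik index. Their reductions preserve numbers of solutions up to a known factor. No such reduction from \#SAT is available for SCGs, since every edge has a swing. Comparison problems have also been studied for other representations of simple games~\cite{Aziz} and for SHAP scores~\cite{ABBM}. Connectivity games whose players are vertices are treated in~\cite{BPR}. Loebl~\cite{Loebl} relates the Shapley values of a different family of games on edges to the Tutte polynomial. We know of no earlier classification of the comparison problem, or of the Banzhaf index, for SCGs.

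The closest work in spirit is Curticapean's parity separation~\cite{Curticapean}. It writes a signed sum over perfect matchings as the difference of two unsigned counts, and so proves that testing two such counts for equality is \CP-complete. We share the aim of moving all cancellation into one final difference. Curticapean's construction uses matchgates, and ours uses a different mechanism.

Counting connected spanning subgraphs is \#P-hard~\cite{PB}, also on planar and bipartite planar graphs~\cite{Vertigan,VW}. We need this hardness in the form of an explicit polynomial identity, so we derive one from the permanent~\cite{Valiant}. Several ingredients of that derivation are known. Perfect matchings are encoded as spanning trees of a 3-uniform hypergraph, as in~\cite{CMSS}. Crossings are removed by the star-mesh transformation with negative conductances, a device from the theory of electrical networks. Interpolation by stretching edges is used as in~\cite{JVW}. The series and parallel rules below are also standard~\cite{Sokal}. The principal new step is Lemma~\ref{lem:simulate}.

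\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

Graphs have no loops, but may have parallel edges unless they are called simple. A graph is \emph{subcubic} if its degrees are at most three. For $G=(V,E)$ and an indeterminate $w$, let
\[
C_G(w)=\sum_{A\subseteq E:\ (V,A)\text{ connected}}w^{|A|}.
\]
For $P,Q\in\mathbb{Q}[w]$, write $P\preceq Q$ if $Q-P$ has no negative coefficient, and $P\prec Q$ if also $P\ne Q$. The set $\Pos=\{P:P\succ0\}$ is closed under sums and products.

\begin{definition}
A \emph{two-terminal graph} is a connected graph $N=(V,E)$ with distinct terminals $s,t\in V$. Put $R_N=C_N$. Let $S_N$ be the sum of $w^{|A|}$ over the sets $A\subseteq E$ for which $(V,A)$ has exactly two components, one containing $s$ and the other $t$. Put $\rho_N=S_N/R_N$.
\end{definition}

Both $R_N$ and $S_N$ belong to $\Pos$. The path $I_j$ with $j$ edges, whose terminals are its ends, has $R=w^j$, $S=jw^{j-1}$ and $\rho=j/w$.

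The \emph{series composition} $N\oplus N'$ identifies the second terminal of $N$ with the first terminal of $N'$, and keeps the other two as terminals. The \emph{parallel composition} $N\parallel N'$ identifies the first terminals and also the second terminals. Compositions always use fresh copies. In series, $R=R_NR_{N'}$ and $S=S_NR_{N'}+R_NS_{N'}$. In parallel, $R=R_NR_{N'}+S_NR_{N'}+R_NS_{N'}$ and $S=S_NS_{N'}$. Equivalently,
\begin{align}
R_{N\oplus N'}&=R_NR_{N'}, & \rho_{N\oplus N'}&=\rho_N+\rho_{N'},\label{eq:series}\\
R_{N\parallel N'}&=R_NR_{N'}(1+\rho_N+\rho_{N'}), & \rho_{N\parallel N'}&=\frac{\rho_N\rho_{N'}}{1+\rho_N+\rho_{N'}}.\label{eq:parallel}
\end{align}

\begin{definition}
A \emph{network} is a two-terminal graph that is planar, bridgeless and subcubic once an extra edge is added between its terminals. It is \emph{slim} if both terminals have degree one, not counting the extra edge.
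\end{definition}

If $N$ is a network, then $\widehat N=I_1\oplus N\oplus I_1$ is a slim network. The series composition of two slim networks is a slim network, and their parallel composition is a network.

\subsection{Coalitional Game Theory}

\begin{definition}
Let $G=(V,E)$ be connected, with $m\ge1$ edges. In the SCG of $G$, a coalition $A\subseteq E$ is \emph{winning} if $(V,A)$ is connected, and \emph{losing} otherwise. A \emph{swing} for an edge $e$ is a losing coalition $A$ such that $A\cup\{e\}$ is winning. Let $\eta_e(k)$ be the number of swings for $e$ of size $k$. The \emph{swing polynomial} of $e$ is $\sigma_e(w)=\sum_k\eta_e(k)w^k$.
\end{definition}

A winning coalition either still wins without $e$, or consists of $e$ and a swing for $e$. Therefore
\begin{equation}\label{eq:swing}
C_G=(1+w)\,C_{G-e}+w\,\sigma_e ,
\end{equation}
and for any two edges $a,b$,
\begin{equation}\label{eq:diff}
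w(\sigma_a-\sigma_b)=(1+w)(C_{G-b}-C_{G-a}).
\end{equation}

\begin{definition}
A \emph{size-weighted index} $\psi$ is given by real weights $\pi_{m,k}\ge0$ for $0\le k<m$, and assigns to $e$ the number $\psi_e=\sum_k\pi_{m,k}\,\eta_e(k)$. It is \emph{regular} if all weights are positive. It is \emph{effective} if the weights are rational and computable in time polynomial in $m$. The \emph{normalization} of a regular index assigns $\psi_e/\sum_{f\in E}\psi_f$ to $e$.
\end{definition}

The \emph{Banzhaf value} has $\pi_{m,k}=1$, and the \emph{Banzhaf index} is its normalization. The \emph{Shapley-Shubik (SS) index} has $\pi_{m,k}=k!\,(m-1-k)!/m!$. Both systems of weights are regular and effective.

If $\sigma_a\succ\sigma_b$, then $\psi_a>\psi_b$ for every regular index. The relation $\sigma_a\succeq\sigma_b$ is the weak desirability relation of Carreras and Freixas~\cite{CF}.

\subsection{Counting Complexity}

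GapP is the class of differences of two \#P functions. A language is in PP if and only if it has the form $\{x:g(x)>0\}$ with $g\in\mathrm{GapP}$. It is in \CP\ if and only if it has the form $\{x:g(x)=0\}$ with $g\in\mathrm{GapP}$~\cite{FFK}. The class PP is closed under polynomial-time truth-table reductions~\cite{FR}. Hardness for PP and \CP\ refers to polynomial-time many-one reductions, and hardness for \#P refers to polynomial-time Turing reductions.

We use Valiant's reduction~\cite[Lemma~3.1]{Valiant}, combined with the parsimonious form of Cook's theorem. For every $f\in\#\mathrm{P}$, it computes from $x$ in polynomial time an integer $q\ge0$ and a square matrix $M$ with entries in $\{-1,0,1,2,3\}$ such that
\begin{equation}\label{eq:valiant}
\per M=4^{q}f(x).
\end{equation}

\section{Complexity of comparing power indices}\label{sec:hard}

As in~\cite{ALPS}, SCG-X denotes the problem of computing the power index X of all edges of a given connected graph. We add three decision problems.

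\medskip\noindent
\textbf{Problem}: SCG-X-COMPARE\\
\textbf{Instance}: Connected graph $G$ and edges $a,b$\\
\textbf{Question}: Is the index X of $a$ larger than that of $b$?

\medskip\noindent
\textbf{Problem}: SCG-X-TIE\\
\textbf{Instance}: Connected graph $G$ and edges $a,b$\\
\textbf{Question}: Do $a$ and $b$ have the same index X?

\medskip\noindent
\textbf{Problem}: SCG-X-TOP\\
\textbf{Instance}: Connected graph $G$ and edge $a$\\
\textbf{Question}: Is the index X of $a$ at least that of every other edge?

\medskip
The reduction has three stages. We first express a GapP function through the polynomials $C_G$ of planar subcubic graphs. We then encode the whole expression in two networks. Finally we join those networks into one game.

\subsection{From permanents to planar graphs}

\begin{lemma}\label{lem:perm}
Let $z$ be an indeterminate. Given an $n\times n$ matrix $M$ with entries in $\{-1,0,1,2,3\}$, one can construct in polynomial time a connected planar graph $\Gamma$, edge weights $\omega_e\in\{\pm z^3,\,4z^3,\,\pm z^2,\,\pm3z^2\}$, and integers $d\ge0$ and $\kappa\ne0$, such that $\kappa\per M$ is the coefficient of $z^d$ in
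\[
Z(z)=\sum_{A:\ (V(\Gamma),A)\text{ connected}}\ \prod_{e\in A}\omega_e .
\]
\end{lemma}

\begin{proof}
Write each entry of $M$ as a sum of one, two or three numbers $\pm1$, using $0=1-1$. This gives a bipartite graph $F$ on the $2n$ rows and columns, with no isolated vertex and with a sign $\varepsilon_f$ on each edge $f$. With $\varepsilon(Y)=\prod_{f\in Y}\varepsilon_f$, the permanent of $M$ is the sum of $\varepsilon(Y)$ over the perfect matchings $Y$ of $F$. For a graph $K$ with numerical edge weights, let $\tree(K)$ be the sum, over its spanning trees, of the product of their edge weights.

\smallskip\noindent\emph{Step 1: matchings as trees.}
Place the vertices of $F$ and a new vertex $r$ on a horizontal line. For each edge $f=uv$ of $F$, place a \emph{triple} of three new consecutive vertices on a lower line, and join them to $r$, $u$ and $v$ respectively by three \emph{wires}. Draw the wires between the lines so that any two cross at most once and no three cross at one point. Such a drawing is obtained by sorting the wires with adjacent transpositions.

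Turn a wire with $c$ crossings into a path of $2c+2$ edges with weights $-1,1,\dots,-1,1$. Place its inner vertices so that edge number $2i$ is a short segment around the $i$th crossing. Every crossing then involves two edges of weight $1$, whose four ends are distinct inner vertices of wires. Call the resulting weighted graph $K$, and let $\theta=\pm1$ be the product of all its weights.

For $Y\subseteq E(F)$, obtain $K/Y$ by merging the triple of each $f\in Y$ into one vertex. We claim that
\begin{equation}\label{eq:trees}
\tree(K/Y)=\begin{cases}\theta&\text{if $Y$ is a perfect matching of $F$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
A spanning tree omits at most one edge of each wire. If it omits an edge of a wire, then omitting any other edge of that wire instead also gives a spanning tree. Each wire has equally many weights $1$ and $-1$, so the trees with a given nonempty set of incomplete wires have total weight zero. Thus $\tree(K/Y)$ is $\theta$ if $K/Y$ is itself a tree, and is zero otherwise.

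The wires of triples outside $Y$ are pendant paths. Discard them and regard the remaining wires as single edges. We get a graph with $1+2n+|Y|$ vertices and $3|Y|$ edges, which is connected exactly when $Y$ covers every vertex of $F$. It is a tree exactly when, in addition, $|Y|=n$. This proves~\eqref{eq:trees}.

\smallskip\noindent\emph{Step 2: removing crossings.}
At a crossing, let $v_1,v_2,v_3,v_4$ be the four ends in cyclic order. Delete $v_1v_3$ and $v_2v_4$. Add the cycle $v_1v_2v_3v_4$ with weights $-1$, and a hub joined to each $v_i$ with weight $4$. Doing this at all $\chi$ crossings gives a plane graph $K'$.

By the weighted matrix-tree theorem, $\tree(K'/Y)$ is the determinant of the Laplacian of $K'/Y$ with the row and column of $r$ removed. A hub has diagonal entry $16$. Taking the Schur complement at this entry extracts a factor $16$ and replaces the four spokes by an edge of weight $4\cdot4/16=1$ between every two of $v_1,\dots,v_4$. Four of these six edges cancel the cycle, and the other two are the deleted edges. Hence
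\begin{equation}\label{eq:cross}
\tree(K'/Y)=16^{\chi}\tree(K/Y).
\end{equation}

\smallskip\noindent\emph{Step 3: summing over $Y$.}
Multiply all weights of $K'$ by $z^3$. For each $f\in E(F)$, put $\tau=\varepsilon_fz^2$ and attach the following gadget to the triple of $f$: a triangle on the triple with weights $\tau$, and a new centre joined to the triple by three spokes of weight $-3\tau$. The gadgets can be drawn below the lower line, so the resulting graph $\Gamma$ is planar. It is connected because $F$ has no isolated vertex.

A connected spanning subgraph uses at least one spoke of each gadget. Apart from this, the edges chosen in a gadget matter only through the partition they induce on its triple. Sorting the choices by their number of spokes gives the following total weights:
\[
\begin{array}{ll}
\text{three singletons:}&-9\tau,\\[3pt]
\text{a given pair and a singleton:}&-9\tau\cdot\tau+9\tau^2(1+\tau)=-9\tau\cdot(-\tau^2),\\[3pt]
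\text{one block:}&-9\tau(3\tau^2+\tau^3)+27\tau^2(1+\tau)(2\tau+\tau^2)\\
&\quad{}-27\tau^3(1+\tau)^3=-9\tau\,(\tau^3+6\tau^4+3\tau^5).
\end{array}
\]
Take the factor $-9\varepsilon_fz^2$ out of each gadget. The three weights become $1$, $-z^4$ and $\varepsilon_fz^6+O(z^8)$.

Let $\nu=|V(K')|$. Consider a term of $Z$ in which a set $A$ of edges of $K'$ is chosen, $p$ gadgets join exactly a pair, and the gadgets of $Y\subseteq E(F)$ join their whole triples. Connectivity requires $|A|+p+2|Y|\ge\nu-1$. Without the extracted factors, the lowest power of $z$ in this term has exponent
\[
3|A|+4p+6|Y|\ \ge\ 3(\nu-1)+p .
\]
The exponent equals $3(\nu-1)$ exactly when $p=0$ and $A$ is a spanning tree of $K'/Y$. So for $d=2|E(F)|+3(\nu-1)$, the coefficient of $z^d$ in $Z$ is
\[
\prod_{f}(-9\varepsilon_f)\sum_{Y\subseteq E(F)}\varepsilon(Y)\tree(K'/Y).
\]
By~\eqref{eq:trees} and~\eqref{eq:cross}, this is $\kappa\per M$ with $\kappa=16^{\chi}\,\theta\prod_f(-9\varepsilon_f)$.
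\end{proof}

Next we remove the weights and lower the degrees, keeping $w$ as an indeterminate.

\begin{lemma}\label{lem:linear}
Let $g\in\mathrm{GapP}$. Given $x$, one can construct in polynomial time connected planar subcubic graphs $G_1,\dots,G_J$, coefficient lists of polynomials $P_1,\dots,P_J\in\mathbb{Z}[w]$, and integers $\lambda\ge1$ and $\delta\ge0$, such that
\begin{equation}\label{eq:linear}
\sum_{j=1}^J P_j(w)\,C_{G_j}(w)=\lambda\,w^{\delta}g(x).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:valiant}, $g(x)$ is a known rational combination of two permanents. It therefore suffices to write $\per M$ as a combination of polynomials $C_{G_j}$ with coefficients in $\mathbb{Q}[w^{-1}]$, and to clear denominators at the end.

Take a plane drawing of the graph $\Gamma$ of Lemma~\ref{lem:perm}, and colour its edges with colours $1,\dots,7$ according to their weights. Replace each vertex of degree $k>3$ by a path on $k$ vertices, attaching one old edge to each in the cyclic order of the drawing. Give the edges of these paths colour $8$. The new graph $\Gamma'$ is connected, planar and subcubic. Its connected spanning subgraphs that contain all edges of colour $8$ correspond bijectively to those of $\Gamma$.

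Let $m_i$ be the number of edges of colour $i$. For $\alpha=(\alpha_1,\dots,\alpha_8)$ with $0\le\alpha_i\le m_i$, let $c_\alpha$ count the connected spanning subgraphs of $\Gamma'$ that have $\alpha_i$ edges of colour $i$ for each $i$. If $\omega^{(i)}$ is the weight belonging to colour $i$, then
\[
Z=\sum_{\alpha:\ \alpha_8=m_8}c_\alpha\prod_{i\le7}(\omega^{(i)})^{\alpha_i}.
\]
So $\per M$ is a known rational combination of the polynomially many numbers $c_\alpha$.

For $\mathbf j=(j_1,\dots,j_8)$ with $1\le j_i\le m_i+1$, obtain $G_{\mathbf j}$ from $\Gamma'$ by replacing every edge of colour $i$ by a path of $j_i$ edges. A connected spanning subgraph omits at most one edge from each path, so
\[
w^{-\sum_i m_i(j_i-1)}\,C_{G_{\mathbf j}}(w)=\sum_\alpha\Bigl(\prod_{i=1}^8 j_i^{\,m_i-\alpha_i}\Bigr)\,c_\alpha\,w^{\alpha_1+\dots+\alpha_8}.
\]
The numbers in parentheses form a Kronecker product of eight nonsingular Vandermonde matrices. This matrix has polynomial dimension and entries of polynomial length, so it can be inverted in polynomial time. Inverting it and dividing by $w^{\alpha_1+\dots+\alpha_8}$ expresses each $c_\alpha$ in the required form.
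\end{proof}

\subsection{Arithmetic with networks}

\begin{definition}
A \emph{network formula} is a binary tree whose inner nodes are labelled $+$, $-$ or $\times$, and whose leaves are labelled by ordered pairs of networks. A leaf $(N,N')$ has value $\rho_N/\rho_{N'}$. The formula is evaluated in the field $\mathbb{Q}(w)$.
\end{definition}

\begin{lemma}\label{lem:formula}
The left-hand side of~\eqref{eq:linear} is the value of a network formula of depth $O(\log(|x|+2))$, which can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The leaf $(I_1,I_1)$ has value $1$. By~\eqref{eq:parallel}, $\rho_{I_1\parallel I_1}=1/(2w+w^2)$, so the leaf $(I_1,\,I_1\parallel I_1)$ has value $2+w$. Thus $0$, $1$, $2$ and $w$ have formulas of constant size. Writing its coefficients in binary makes $P_j$ a signed sum of polynomially many terms $2^iw^k$, with $i$ and $k$ polynomially bounded.

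To express $C_{G_j}$, start from a spanning tree of $G_j$, whose polynomial is $w^{|V(G_j)|-1}$, and insert the other edges one at a time. Suppose that inserting $e$ turns the graph $N$ into $G'$, and take the ends of $e$ as the terminals of $N$. The swing polynomial of $e$ in $G'$ is $S_N$, so~\eqref{eq:swing} gives
\[
C_{G'}=C_N\,(1+w+w\rho_N).
\]
Delete all bridges of $G'$, and let $B$ be the component that contains $e$. Then $N_0=B-e$ is a network. The rest of $G'$ consists of parts that contain no terminal and hang from $B$ by single bridges. Each such part multiplies $R$ and $S$ by the same factor, so $\rho_N=\rho_{N_0}$. Hence $w\rho_N$ is the value of the leaf $(N_0,I_1)$.

It follows that $C_{G_j}$ is a product of polynomially many formulas of constant depth. Arranging every long sum and product as a balanced binary tree gives logarithmic depth overall.
\end{proof}

We now simulate a network formula. A signed quantity is stored as a difference of two values of $\rho$, so that series composition performs addition. For multiplication we apply polarization to the numerator in~\eqref{eq:parallel}. This requires several parallel compositions with the same denominator, which we obtain by splitting one collection of networks into two branches in several ways. The denominator cannot be removed, so each value is kept as a ratio of two differences, in which it cancels.

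\begin{lemma}\label{lem:simulate}
Consider a network formula of depth $d$ and value $f$, in which every network at a leaf has at most $\ell$ edges. In time polynomial in $2^d\ell$, one can construct slim networks $N^+$ and $N^-$ such that
\[
S_{N^+}R_{N^-}-S_{N^-}R_{N^+}=f\cdot H\qquad\text{for some }H\in\Pos .
\]
\end{lemma}

\begin{proof}
For a pair $X=(X^+,X^-)$ of slim networks, put $[X]=\rho_{X^+}-\rho_{X^-}$. Say that two such pairs $(X,D)$ \emph{represent} $f$ if
\begin{equation}\label{eq:invariant}
[X]=f\,[D]\quad\text{and}\quad [D]\,W\in\Pos,\qquad\text{where }W=R_{X^+}R_{X^-}R_{D^+}R_{D^-}.
\end{equation}
We construct a representation at every node of the formula.

At a leaf $(N,N')$, take $X=(\widehat N,I_2)$ and $D=(\widehat{N'},I_2)$. Then $[X]=\rho_N$, $[D]=\rho_{N'}$ and $[D]W=w^8R_NS_{N'}\in\Pos$. The four networks have at most $2\ell+8$ edges in total.

At an inner node, let $(X_1,D_1)$ and $(X_2,D_2)$ represent the values $f_1$ and $f_2$ of its children, with products $W_1$ and $W_2$. These representations consist of eight slim networks. Let $r$ be the sum of their eight values of $\rho$.

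Fix $Y\in\{X_1,D_1\}$ and $Z\in\{X_2,D_2\}$. For signs $i,j\in\{+,-\}$, let $O^{ij}$ be the series composition of the six networks other than $Y^i$ and $Z^j$, and define the slim network
\[
B^{ij}=I_1\oplus\bigl((Y^i\oplus Z^j)\parallel O^{ij}\bigr)\oplus I_1 .
\]
Put $y_{ij}=\rho_{Y^i}+\rho_{Z^j}$. By~\eqref{eq:series} and~\eqref{eq:parallel},
\[
\rho_{B^{ij}}=\frac{y_{ij}(r-y_{ij})}{1+r}+\frac2w,\qquad R_{B^{ij}}=U:=w^2W_1W_2(1+r).
\]
Here $U$ does not depend on $Y$, $Z$, $i$ or $j$. It lies in $\Pos$ because it is the polynomial $R$ of a network. Define
\[
Y*Z=\bigl(B^{+-}\oplus B^{-+},\ B^{++}\oplus B^{--}\bigr).
\]
We have $y_{+-}+y_{-+}=y_{++}+y_{--}$ and $y_{++}^2+y_{--}^2-y_{+-}^2-y_{-+}^2=2[Y][Z]$. Therefore
\begin{equation}\label{eq:mult}
[Y*Z]=\frac{2\,[Y]\,[Z]}{1+r}.
\end{equation}

In all cases put $D=D_1*D_2$. At a product node put $X=X_1*X_2$, so that $[X]=f_1f_2[D]$ by~\eqref{eq:mult}. At a sum node let $X$ be the componentwise series composition of $X_1*D_2$ and $D_1*X_2$, so that $[X]=(f_1+f_2)[D]$. At a difference node, first exchange $X_2^+$ and $X_2^-$, which gives a representation of $-f_2$, and then proceed as for a sum.

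The new product $W$ is $U^8$ or $U^{12}$, and
\[
[D]\,U=2w^2\,([D_1]W_1)\,([D_2]W_2)\in\Pos .
\]
So~\eqref{eq:invariant} holds at the node. If each child's representation has at most $h\ge4$ edges, then the new one has at most $12(2h+2)\le30h$. The representation $(X,D)$ at the root therefore has at most $30^d(2\ell+8)$ edges. It is built by copying and joining graphs, and none of the polynomials has to be computed.

Finally put $N^\pm=X^\pm\oplus D^+\oplus D^-$. Then
\[
S_{N^+}R_{N^-}-S_{N^-}R_{N^+}=R_{N^+}R_{N^-}[X]=f\cdot([D]W)\,R_{D^+}R_{D^-},
\]
and the factor multiplying $f$ lies in $\Pos$.
\end{proof}

\subsection{The hardness results}

Let $\mathcal G$ be the class of simple, 2-connected, planar, bipartite, subcubic graphs.

\begin{theorem}\label{thm:main}
For every $g\in\mathrm{GapP}$ there is a polynomial-time algorithm that maps $x$ to a graph $G\in\mathcal G$ and edges $a,b$ of $G$ with the following properties.
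\begin{enumerate}
\item If $g(x)>0$ then $\sigma_a\succ\sigma_b$. If $g(x)=0$ then $\sigma_a=\sigma_b$. If $g(x)<0$ then $\sigma_a\prec\sigma_b$.
\item Every edge $e$ of $G$ satisfies $\sigma_e\preceq\sigma_a$ or $\sigma_e\preceq\sigma_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:simulate} to the formula of Lemma~\ref{lem:formula}, whose value is $\lambda w^\delta g(x)$. This takes polynomial time because the depth is logarithmic. Subdivide every edge of the two resulting networks once. For a network with $k$ edges, this replaces $R(w)$ and $S(w)$ by $(2w)^kR(w/2)$ and $(2w)^kS(w/2)$. Call the subdivided slim networks $N^\pm$, and their polynomials $R^\pm$ and $S^\pm$. Then
\begin{equation}\label{eq:delta}
S^+R^--S^-R^+=g(x)\,H\qquad\text{for some }H\in\Pos .
\end{equation}

Let $L$ be the least odd integer that is at least $5$, $|E(N^+)|$ and $|E(N^-)|$. Start with a 4-cycle $u^+v^+v^-u^-$. For each sign, let $P^\pm$ be a path of $L$ edges, and attach the \emph{branch} $N^\pm\oplus P^\pm$ by identifying its terminals with $u^\pm$ and $v^\pm$. This is the graph $G$. Choose any edge $a$ of $P^+$ and any edge $b$ of $P^-$.

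Each branch is a slim network placed in parallel with an edge of the 4-cycle, and these two edges are disjoint. So $G$ is planar, subcubic and bridgeless. A connected bridgeless subcubic graph has no cut vertex, so $G$ is 2-connected. The subdivided networks are simple and bipartite, with both terminals in one colour class. As $L$ is odd, $G$ is simple and bipartite.

\smallskip\noindent\emph{Property 1.}
Regard the 4-cycle as a two-terminal graph with adjacent terminals, and call its polynomials $R_0$ and $S_0$. They do not depend on which adjacent pair is chosen. In $G-a$, the network $N^+$ and the remaining edges of $P^+$ hang from the rest at cut vertices, and contribute the factor $w^{L-1}R^+$. The rest is the parallel composition of the 4-cycle with the other branch, whose polynomials are $w^LR^-$ and $w^LS^-+Lw^{L-1}R^-$. Thus
\[
C_{G-a}=w^{L-1}R^+\Bigl(w^LR^-(R_0+S_0)+\bigl(w^LS^-+Lw^{L-1}R^-\bigr)R_0\Bigr).
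\]
Exchanging the signs gives $C_{G-b}$. Subtracting, and using~\eqref{eq:diff} and~\eqref{eq:delta}, we obtain
\[
\sigma_a-\sigma_b=(1+w)\,w^{2L-2}R_0\,(S^+R^--S^-R^+)=g(x)\cdot(1+w)\,w^{2L-2}R_0H .
\]
The factor multiplying $g(x)$ lies in $\Pos$, which proves Property~1.

\smallskip\noindent\emph{Property 2.}
Every bridge of a network separates its terminals. Suppose that $e\ne a$ is an edge of $P^+$ or a bridge of $N^+$. Then $G-a-e$ has two components, and both $a$ and $e$ join them. So $C_{G-e}=C_{G-a}$, and $\sigma_e=\sigma_a$ by~\eqref{eq:diff}. In the same way, $\sigma_e=\sigma_b$ for the edges of $P^-$ and the bridges of $N^-$.

Let $G^\circ$ be $G$ without the edges and inner vertices of $P^+$. Every edge $e$ not yet considered lies on the 4-cycle or on a cycle of $N^+$ or $N^-$. Hence its ends are joined in $G^\circ-e$ by a path of at most $L-1$ edges. Fix such a path, and let $\sigma^\circ_e$ be the swing polynomial of $e$ in $G^\circ$.

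A swing for $e$ in $G^\circ$ has two components, which separate the ends of $e$. Adding a suitable edge of the fixed path turns it into a connected spanning subgraph of $G^\circ-e$. Each such subgraph arises from at most $L-1$ swings, so $w\sigma_e^\circ\preceq(L-1)C_{G^\circ-e}$. By~\eqref{eq:swing}, $C_{G^\circ}\preceq(L+w)C_{G^\circ-e}$. Consequently
\[
C_{G-a}=w^{L-1}C_{G^\circ}\preceq\bigl(Lw^{L-1}+w^L\bigr)C_{G^\circ-e}\preceq C_{G-e}.
\]
The last step holds because a connected spanning subgraph of $G^\circ-e$ extends to one of $G-e$ when we add all, or all but one, of the edges of $P^+$. Now~\eqref{eq:diff} gives $\sigma_e\preceq\sigma_a$.
\end{proof}

The graph in Theorem~\ref{thm:main} does not depend on the choice of a power index, so it serves for all regular indices at once.

\begin{corollary}\label{cor:hard}
Let $\psi$ be a regular index, and let X be $\psi$ or its normalization. Even on graphs in $\mathcal G$, SCG-X-COMPARE and SCG-X-TOP are PP-hard, and SCG-X-TIE is \CP-hard. If $\psi$ is also effective, then these problems are complete for their classes, both on $\mathcal G$ and on all graphs, and SCG-X is \#P-hard on $\mathcal G$.
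\end{corollary}

\begin{proof}
Normalization divides all indices in a game by the same positive number, so it does not change the three decision problems. By Property~1, $\psi_a-\psi_b$ has the same sign as $g(x)$. This gives the hardness of COMPARE and TIE. For TOP, apply the theorem to $2g-1\in\mathrm{GapP}$. By Property~2, $a$ is a most powerful edge exactly when $\psi_a\ge\psi_b$, which now means $g(x)>0$.

Let $\psi$ be effective. After multiplication by the product of the denominators of $\pi_{m,0},\dots,\pi_{m,m-1}$, the number $\psi_e$ is a \#P function of $(G,e)$. So COMPARE is in PP and TIE is in \CP. An instance of TOP is decided by $m-1$ nonadaptive queries to COMPARE, so TOP is in PP too.

Finally, let $f\in\#\mathrm P$, and apply the theorem to $g(x,y)=f(x)-y$, where $y$ is written in binary. One call to SCG-X decides whether $f(x)>y$. Binary search then finds $f(x)$.
\end{proof}

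In particular, this answers the question of~\cite{ALPS} about the Banzhaf index.

\begin{corollary}
Computing the Banzhaf index is \#P-hard, even on simple 2-connected planar bipartite graphs of maximum degree three. The same holds for the Banzhaf value and the Shapley-Shubik index.
\end{corollary}

\section{Polynomial time cases}\label{sec:easy}

The degree bound in Theorem~\ref{thm:main} cannot be lowered. A connected graph of maximum degree two is a path or a cycle, and all its edges have the same swing polynomial.

Planarity is also a boundary. To see this we record a direct consequence of known algorithms for the Tutte polynomial. Its Banzhaf case appears in~\cite{ALPS}, where the Shapley-Shubik case is posed as a question.

\begin{proposition}\label{prop:tw}
Every effective index can be computed in polynomial time on simple graphs of bounded treewidth.
\end{proposition}

\begin{proof}
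For every fixed treewidth bound, the Tutte polynomial $T_G$ can be computed in polynomial time~\cite{Andrzejak,Noble}. We have $C_G(w)=w^{|V|-1}T_G(1,1+w)$ for connected $G$, and $C_G=0$ otherwise. Deleting an edge does not increase the treewidth. So~\eqref{eq:swing} yields every $\sigma_e$, and hence every $\psi_e$.
\end{proof}

\begin{corollary}
Let X be a regular effective index or its normalization, and let $\mathcal C$ be a minor-closed class of simple graphs. If $\mathcal C$ excludes some planar graph, then SCG-X and the three decision problems are solvable in polynomial time on $\mathcal C$. Otherwise, on $\mathcal C$, COMPARE and TOP are PP-complete, TIE is \CP-complete, and SCG-X is \#P-hard.
\end{corollary}

\begin{proof}
The graphs that exclude a fixed planar minor have bounded treewidth~\cite{RS}, so the first case follows from Proposition~\ref{prop:tw}. In the second case $\mathcal G\subseteq\mathcal C$, and Corollary~\ref{cor:hard} applies.
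\end{proof}

\section{Other power indices}\label{sec:other}

The semivalues of Dubey, Neyman and Weber~\cite{DNW} form a standard family that contains both classical indices.

\begin{definition}
The \emph{semivalue} of a probability measure $\mu$ on $[0,1]$ is the size-weighted index with $\pi_{m,k}=\int p^k(1-p)^{m-1-k}\,d\mu(p)$, where $0^0=1$.
\end{definition}

The uniform measure gives the Shapley-Shubik index. The point mass at $p$ gives the Birnbaum importance~\cite{Birnbaum} of a link for all-terminal reliability when every link works with probability $p$. For $p=1/2$ this is the Banzhaf value divided by $2^{m-1}$.

\begin{proposition}
Let X be the semivalue of a fixed measure $\mu$. If $\mu$ is concentrated on $\{0,1\}$, then COMPARE, TIE and TOP are solvable in polynomial time on all graphs. For every other $\mu$, COMPARE and TOP are PP-hard and TIE is \CP-hard, even on $\mathcal G$.
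\end{proposition}

\begin{proof}
If $\mu$ gives positive mass to $(0,1)$, then all weights are positive and Corollary~\ref{cor:hard} applies. Otherwise
\[
\psi_e=\mu(\{0\})\,\eta_e(0)+\mu(\{1\})\,\eta_e(m-1).
\]
The number $\eta_e(0)$ is $1$ if $G$ has two vertices and $0$ otherwise, so it is the same for all edges. The number $\eta_e(m-1)$ is $1$ if $e$ is a bridge and $0$ otherwise. Hence the ranking is determined by the bridges.
\end{proof}

The Holler and Deegan-Packel indices of an SCG are computable in polynomial time~\cite{ALPS}. They fall outside Corollary~\ref{cor:hard} because they count only the swings of size $|V|-2$.

It is also proposed in~\cite{ALPS} to rank vertices, by giving each vertex half the index of every incident edge. In the graph of Theorem~\ref{thm:main}, an inner vertex of $P^+$ receives $\psi_a$ and an inner vertex of $P^-$ receives $\psi_b$. So comparing two vertices under this rule is PP-hard on $\mathcal G$ for every regular index.

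\section{Conclusion}\label{sec:conc}

We have shown that the hardness of the classical power indices in SCGs already lies in the order of the two leading candidates among the edges. It persists on planar bipartite subcubic graphs, and on instances where all regular indices agree about that order. Table~\ref{tab} compares the results with those of~\cite{ALPS}.

Two limitations suggest further work. Our graphs have many cuts of size two, and we do not know whether the comparison problem remains PP-hard on 3-connected cubic graphs. Also, the relative gap between the two edges may be exponentially small. The results therefore concern exact ranking, and they do not rule out finding an edge of nearly maximum power efficiently.

\begin{table}[ht]
\centering
\caption{Complexity of SCGs. All entries of the last column hold on simple 2-connected planar bipartite subcubic graphs.}\label{tab}
\smallskip
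\small
\begin{tabular}{|l|l|l|}\hline
Problem&Result in~\cite{ALPS}&This paper\\ \hline\hline
Banzhaf value&\#P-complete (planar bipartite)&\#P-complete\\ \hline
SS index&\#P-hard (simple graphs)&\#P-hard\\ \hline
Banzhaf index&open&\#P-hard\\ \hline
COMPARE (Banzhaf, SS)&not considered&PP-complete\\ \hline
TOP (Banzhaf, SS)&not considered&PP-complete\\ \hline
TIE (Banzhaf, SS)&not considered&\CP-complete\\ \hline
\end{tabular}
\end{table}

\end{document}
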